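\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}
\newcommand{\ph}{\widehat\psi}
\newcommand{\tth}{\widehat t}
\newcommand{\bb}{\mathbf b}
\newcommand{\Si}{\Sigma}
\newcommand{\La}{\Lambda}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Sharp Bias and Covariance Expansions for Unbiased Estimating Equations in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) gave the bias and covariance matrix of variance component estimators defined by unbiased estimating equations, with a stated error $O(N^{-3/2})$ for $N$ observations. We prove a finite-sample expansion that needs only four moments and allows any number $p$ of fixed effects. In their setting the error is $O(N^{-2})$ under six moments, but can exceed $N^{-3/2}$ under fewer than five. Our bound is attained in the Fay--Herriot model. For restricted maximum likelihood on a compact parameter set with a linear covariance structure, the expansion holds uniformly over all designs, crossed or nested, and its error is scaled by the full information matrix. We also show that using ordinary in place of generalized least squares changes the bias and covariance by $O(p/N^2)$, and that this order is exact.
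\end{abstract}

\section{Introduction}

Prediction in a linear mixed model depends on estimated variance components. The bias and covariance matrix of these estimates therefore enter the usual measures of prediction error, particularly in small area estimation (Prasad and Rao, 1990; Datta and Lahiri, 2000).

Our starting point is the main theorem of Kubokawa, Sugasawa, Tamae and Chaudhuri (2021). It concerns a class of unbiased estimating equations that contains the restricted maximum likelihood (REML), Fay--Herriot and Prasad--Rao estimators. Without normality, it gives the covariance matrix and the second-order bias with error $O(N^{-3/2})$, and the formulas are the same for ordinary and generalized least squares (OLS and GLS) residuals. The number $p$ of fixed effects is treated as fixed, and all components converge at the rate $N^{-1/2}$. The proof takes expectations in an expansion whose remainder is bounded only in probability. This leaves open how accurate the formulas are, and how many moments they require.

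Several related results cover more general designs. Jiang (1996) proved asymptotic normality of REML without normality of the data and without a bound on $p$. Limit laws for crossed designs and growing clusters are given by Lyu, Sisson and Welsh (2024), Jiang, Wand and Ghosh (2024) and Gao, Mo and Lyu (2026). Finite-sample distributional bounds were obtained by Dicker and Erdogdu (2017) for two variance components, and by Ekvall and Bottai (2025) for the Gaussian score. The closest work on second-order moments is Das, Jiang and Rao (2004). They allow different rates for different components, but keep $p$ fixed, verify their conditions under normality, and measure errors against the slowest rate. Chen, Lahiri and Rao (2025) treat the non-normal Fay--Herriot model.

This paper determines the accuracy of the expansion and widens its scope. For an effective sample size $\nu$, we bound the error by a constant times $\delta(\nu)/\nu$, where $\delta$ is a truncated sixth moment. When $\nu=N$, the formulas of Kubokawa et al.\ (2021) have error
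\[
O\{\delta(N)/N+p/N^2\},
\]
and neither term can be improved. The second term disappears if the formulas are adjusted for the fixed effects. For REML we need no condition on the design beyond a lower bound on the information, and each component is approximated on its own scale. Throughout, the number of variance parameters is fixed and the true value is an interior point.

Section \ref{sec:main} states the general expansion. Section \ref{sec:est} applies it to REML and to two standard models. Section \ref{sec:sharp} gives the lower bounds, and the Appendix contains the proofs.

\section{Expansions for General Estimating Equations}\label{sec:main}

\subsection{Settings and notation}

Let
\[
y=X\beta+u,\qquad u=Zv+\varepsilon,\qquad \Cov(u)=\Si(\psi)=ZR_v(\psi)Z^\top+R_e(\psi),
\]
where $X$ is $N\times p$ of rank $p$, and $0\le p<N$. We write $\psi\in\mathbb R^k$ for the true parameter and $\theta$ for a generic one. A matrix without an argument is evaluated at $\psi$, and subscripts in parentheses denote partial derivatives.

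Fix $\La\ge1$ and a compact convex set $\Psi$ that contains the closed ball of radius $1/\La$ about $\psi$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\La$ and $\Psi$. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The following assumption is in force throughout.

\begin{itemize}
\item[(M)] $u=\Gamma\xi$ for a nonrandom matrix $\Gamma$, where $\xi$ consists of independent subvectors $\xi_i$ with $E\xi_i=0$, $\Cov(\xi_i)=I$ and $E|\xi_i|^4\le\La$.
\end{itemize}

The moment calculation of Kubokawa et al.\ (2021) corresponds to scalar $\xi_i$ and $\Gamma=(ZR_v^{1/2},R_e^{1/2})$. Subvectors allow, for example, a random intercept and slope with an arbitrary joint law. For $\nu\ge1$ define
\begin{equation}\label{eq:delta}
\delta(\nu)=\max_i E\big[|\xi_i|^4\min(1,|\xi_i|^2/\nu)\big].
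\end{equation}
Then $\delta(\nu)\to0$ as $\nu\to\infty$ if the $|\xi_i|^4$ are uniformly integrable, and
\[
\delta(\nu)\le \nu^{2-r/2}\max_iE|\xi_i|^r,\qquad 4\le r\le6 .
\]

Let $L(\theta)X=I$ and $Q(\theta)=I-XL(\theta)$. The OLS and GLS choices are $L^{\rm O}=(X^\top X)^{-1}X^\top$ and $L^{\rm G}(\theta)=\{X^\top\Si(\theta)^{-1}X\}^{-1}X^\top\Si(\theta)^{-1}$. For symmetric weights $W_a(\theta)$, put $C_a(\theta)=Q(\theta)^\top W_a(\theta)Q(\theta)$. The estimating equations are
\begin{equation}\label{eq:ee}
\ell_a(\theta)=y^\top C_a(\theta)y-\tr\{C_a(\theta)\Si(\theta)\}=0,\qquad a=1,\dots,k.
\end{equation}
We assume that $\Si$, $L$ and $W_a$ have $k+4$ continuous derivatives near $\Psi$.

For symmetric $C$ and $D$, write $q(C)=u^\top Cu-\tr(C\Si)$ and $\langle C,D\rangle=E\{q(C)q(D)\}$. For scalar $\xi_i$,
\[
\langle C,D\rangle=2\tr(C\Si D\Si)+\sum_i(E\xi_i^4-3)(\Gamma^\top C\Gamma)_{ii}(\Gamma^\top D\Gamma)_{ii},
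\]
and the general formula is \eqref{eq:cov}. Define $k\times k$ matrices by
\begin{align*}
A_{ab}&=\tr(C_a\Si_{(b)}),& (H_a)_{bc}&=\tr(C_{a(b)}\Si_{(c)})+\tfrac12\tr(C_a\Si_{(bc)}),\\
B_{ab}&=\langle C_a,C_b\rangle,& (K_a)_{bc}&=\langle C_{a(b)},C_c\rangle .
\end{align*}
For invertible $A$, our approximations to the covariance matrix and the bias are
\begin{equation}\label{eq:bV}
V=A^{-1}BA^{-\top},\qquad \bb=A^{-1}\col_a\{\tr(K_aA^{-\top})-\tr(H_aV)\},
\end{equation}
where $\col_a(x_a)=(x_1,\dots,x_k)^\top$. Let $A^W$, $V^W$ and $\bb^W$ be the same quantities with $W_a$ in place of $C_a$. These are the formulas of Kubokawa et al.\ (2021), with traces and transposes written out.

\subsection{The main theorem}

The rates of convergence are described by a number $\nu\ge1$ and an invertible $k\times k$ matrix $S$ with $\|S\|\le1$. The error $\ph-\psi$ will be of size $\nu^{-1/2}S$, so the classical case is $\nu=N$, $S=I$. Assume that $A$ is invertible, and put
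\[
\bar\ell=(AS)^{-1}\ell,\qquad \bar C_a(\theta)=\sum_b\{(AS)^{-1}\}_{ab}C_b(\theta),\qquad \mu(t)=E\bar\ell(\psi+St),
\]
\[
\|C\|_\nu=\max\{\nu^{1/2}\|\Si^{1/2}C\Si^{1/2}\|_F,\ \nu\|\Si^{1/2}C\Si^{1/2}\|\}.
\]
Let $\ph$ be an estimator and $\tth=S^{-1}(\ph-\psi)$. Let $R_0=\sup_\Psi|\bar\ell-E\bar\ell|+|q(C_0)|$, where $C_0$ is any nonrandom symmetric matrix with $\|C_0\|_\nu\le\La$, possibly zero. We use three conditions.

\begin{itemize}
\item[(C1)] $\|\partial^\alpha\bar C_a(\theta)\|_\nu\le\La$ for all $a$, $\theta\in\Psi$ and $|\alpha|\le k+4$.
\item[(C2)] $|\mu(t)|\ge|t|/\La$ whenever $\psi+St\in\Psi$. On $|t|\le1/\La$, the partial derivatives of $\mu$ of orders one to five are bounded by $\La$.
\item[(C3)] Almost surely, at least one of the following holds:

(i) $\ph$ is a root of \eqref{eq:ee} in $\Psi$;

(ii) there is no root in $\Psi$, and $|\tth|\le\La(1+R_0)$;

(iii) $\ph$ is not an interior point of $\Psi$, and $|\tth|\le\La R_0$.
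\end{itemize}

Condition (C3) concerns the samples on which no root in $\Psi$ is used. When $S=I$ it holds, after enlarging $\La$, for any estimator that selects a root in $\Psi$ if there is one and an arbitrary point of $\Psi$ otherwise. Case (iii) will cover constrained maximizers and roots outside $\Psi$.

\begin{thm}\label{thm:main}
Under {\rm (C1)--(C3)}, $\ph$ is a root in $\Psi$ with probability $1-O\{\delta(\nu)/\nu\}$. The terms $S^{-1}\bb$ and $S^{-1}VS^{-\top}$ are $O(\nu^{-1})$, and
\[
\big|S^{-1}(E\ph-\psi-\bb)\big|+\big\|S^{-1}\{\Cov(\ph)-V\}S^{-\top}\big\|\lesssim\frac{\delta(\nu)}{\nu}.
\]
\end{thm}

The formal Taylor expansion behind \eqref{eq:bV} is that of Kubokawa et al.\ (2021), in the tradition of Cox and Snell (1968). The difficulty is that, under four moments, its cubic and quartic terms need not have expectations. We truncate only the diagonal part of each quadratic form, and control the remainder by a convex function that is quartic near zero and quadratic at infinity. Truncated moments like \eqref{eq:delta} are familiar from the central limit theorem for independent sums (Osipov, 1966; G\"otze and Hipp, 1978).

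\subsection{The common-rate case and the choice of $L$}

The next condition makes precise the orders of magnitude used by Kubokawa et al.\ (2021). It does not require the entries of $XL$ to be $O(N^{-1})$.

\begin{itemize}
\item[(B)] On $\Psi$, the operator norms of $\partial^\alpha\Si$, $\partial^\alpha W_a$ and $\partial^\alpha(XL)$ are at most $\La$ for $|\alpha|\le k+4$, and $|E\ell(\theta)|\ge N|\theta-\psi|/\La$. The estimator satisfies (C3) with $\nu=N$ and $S=I$.
\end{itemize}

\begin{thm}\label{thm:N}
Assume {\rm (B)}.

{\rm (a)} For every $p<N$, both $E\ph-\psi-\bb$ and $\Cov(\ph)-V$ are $O\{\delta(N)/N\}$.

{\rm (b)} If $\|(A^W)^{-1}\|\le\La/N$, both $E\ph-\psi-\bb^W$ and $\Cov(\ph)-V^W$ are $O\{\delta(N)/N+p/N^2\}$.

{\rm (c)} Let $p\ge1$, and suppose that $E|\xi_i|^{10}\le\La$ and all third moments of each $\xi_i$ vanish. If {\rm (B)} holds for two choices $L$ and $\tilde L$ with the same weights, then
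\begin{align*}
E\ph^{L}-E\ph^{\tilde L}&=\bb^L-\bb^{\tilde L}+O(p^{1/2}N^{-5/2}),\\
\Cov(\ph^L)-\Cov(\ph^{\tilde L})&=V^L-V^{\tilde L}+O(p^{1/2}N^{-5/2}).
\end{align*}
\end{thm}

By (b), the original formulas have error $O(N^{-2})$ under six moments and fixed $p$. They have error $O(N^{-3/2})$ under five moments and $p=O(N^{1/2})$. They remain correct up to $o(N^{-1})$ if the fourth powers are uniformly integrable and $p=o(N)$. Part (c) identifies the leading effect of $L$, even when $p$ is fixed.

\section{Specific Estimators and Models}\label{sec:est}

\subsection{REML under an arbitrary design}

REML uses $L^{\rm G}$ and the weights $\Si(\theta)^{-1}\Si_{(a)}(\theta)\Si(\theta)^{-1}$. With $P=\Si^{-1}Q$ we have $A_{ab}=\tr(P\Si_{(a)}P\Si_{(b)})$, which is twice the Gaussian restricted information. The restricted log-likelihood has gradient $\ell/2$. Hence each of its local or global maximizers over $\Psi$ satisfies
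\begin{equation}\label{eq:kkt}
\ph\in\Psi,\qquad \ell(\ph)^\top(\theta-\ph)\le0\quad\text{for all }\theta\in\Psi .
\end{equation}

\begin{thm}\label{thm:reml}
Suppose that $\Si(\theta)$ is affine in $\theta$, that $\Si$ is positive definite, and that
\begin{equation}\label{eq:comp}
\La^{-1}\Si\le\Si(\theta)\le\La\Si\qquad(\theta\in\Psi).
\end{equation}
Let $\nu=\lambda_{\min}(A)\ge1$. Then $A\bb$ and $A^{1/2}VA^{1/2}$ are $O(1)$, and every estimator satisfying \eqref{eq:kkt} obeys
\[
\big|A(E\ph-\psi-\bb)\big|+\big\|A^{1/2}\{\Cov(\ph)-V\}A^{1/2}\big\|\lesssim\delta(\nu).
\]
If the $\xi_i$ are scalar with $E\xi_i^4=3$, then $\bb=0$ and $V=2A^{-1}$.
\end{thm}

If $R_v(\theta)$ and $R_e(\theta)$ satisfy the analogue of \eqref{eq:comp}, then \eqref{eq:comp} holds for all $Z$. This is the case for variance components in a compact subset of $(0,\infty)^k$, and for unstructured covariance blocks in a compact set of positive definite matrices. The theorem thus covers unbalanced and crossed designs with any number of covariates, all with the same constant.

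The bias error is multiplied by $A$. This is stronger than the normalization $\nu^{1/2}A^{1/2}$ given by Theorem \ref{thm:main}, and it matters when the components converge at different rates; see Proposition \ref{prp:ner}.

The next result gives the price of replacing GLS by another estimator of $\beta$ in the REML equations.

\begin{prp}\label{prp:price}
Let $u$ be normal and $p\ge1$. Suppose that {\rm (B)} holds with the REML weights for both $L$ and $L^{\rm G}$. Put $\Delta_a=C_a^L-C_a^{\rm G}$ and $\Xi_{ab}=\tr(\Delta_a\Si\Delta_b\Si)$, and let $A$ be the matrix for REML. Then $\Xi$ is nonnegative definite, and
\[
\Cov(\ph^L)-\Cov(\ph^{\rm G})=2A^{-1}\Xi A^{-1}+O(p^{1/2}N^{-5/2}+p^2N^{-3}).
\]
\end{prp}

\subsection{Two standard models}

In the model of Fay and Herriot (1979), $k=1$ and $\Si(\theta)=\theta I+\operatorname{diag}(D_1,\dots,D_N)$. The weights $W=\Si(\theta)^{-j}$ with $j=0,1,2$ give the Prasad--Rao, Fay--Herriot and REML types. Here the estimator need not be restricted to a compact set.

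\begin{prp}\label{prp:fh}
Let $\psi$ and all $D_i$ lie in $[1/\La,\La]$, and let $N-p\ge N/\La$. Take $j\in\{0,1,2\}$ and $L\in\{L^{\rm O},L^{\rm G}\}$. Let $\ph$ be any nonnegative root of \eqref{eq:ee}, or zero if there is none. Then {\rm (B)} holds with a set $\Psi$ and a constant that depend only on $\La$. In particular, for every $X$,
\[
E\ph-\psi=\bb+O\{\delta(N)/N\},\qquad \Var(\ph)=V+O\{\delta(N)/N\}.
\]
\end{prp}

In the nested error regression model (Battese, Harter and Fuller, 1988), $\Si(\theta)=\theta_1ZZ^\top+\theta_2I$, where $Z$ is the indicator matrix of $m$ nonempty clusters.

\begin{prp}\label{prp:ner}
Let $\Psi\subset(0,\infty)^2$, $N\ge2m$ and $p\le m/2$, and let $m$ exceed a sufficiently large constant. Put $N_1=m$ and $N_2=N$. For arbitrary cluster sizes and covariates, the REML estimator \eqref{eq:kkt} satisfies, for $a=1,2$,
\[
E\ph_a-\psi_a=\bb_a+O\{\delta(m)/N_a\},\qquad \Var(\ph_a)=V_{aa}+O\{\delta(m)/N_a\}.
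\]
\end{prp}

Under normality, the two biases are therefore $O(m^{-2})$ and $O\{(mN)^{-1}\}$, however large $N/m$ is.

\section{Sharpness of the Error Bounds}\label{sec:sharp}

Both terms in the bound of Theorem \ref{thm:N}(b) are attained by standard estimators in the Fay--Herriot model.

For the first term, take $p=0$, $N=2n$ and $\psi=4$. Let all effects and errors be independent, with $v_i\sim\mathcal N(0,4)$. For $i\le n$, let $D_i=1$ and $\varepsilon_i\sim\mathcal N(0,1)$. For $i>n$, let $D_i=2$ and $\varepsilon_i=\sqrt2\,\zeta_i$, where $\zeta_i$ has a law $F$ with mean zero and variance one. Let $\ph$ be the Fay--Herriot estimator, and put $\delta_F(N)=E_F\{\zeta^4\min(1,\zeta^2/N)\}$.

\begin{thm}\label{thm:low}
Let $F$ and $F'$ be two such laws with the same finite fourth moment. Suppose that the sixth moment of $F'$ is finite and differs from that of $F$, which may be infinite. Then, for large $N$ and with constants depending on $F$ and $F'$,
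\[
|E_F\ph-E_{F'}\ph|\asymp\frac{\delta_F(N)}N,\qquad |\Var_F(\ph)-\Var_{F'}(\ph)|\asymp\frac{\delta_F(N)}N .
\]
\end{thm}

Thus no formula that depends on the distributions only through four moments can have an error of smaller order than that in Theorem \ref{thm:main}.

For example, let $F'$ be normal, and let $F$ have fourth moment $3$ and tails $\Pr(|\zeta|>x)\asymp x^{-r}$ with $4<r<6$. The formulas \eqref{eq:bV} are the same under both laws, and their error under $F'$ is $O(N^{-2})$. Their error under $F$ is therefore of exact order $N^{1-r/2}$. Taking $r<5$ shows that the remainder $O(N^{-3/2})$ in Kubokawa et al.\ (2021) does not hold under fourth moments alone.

For the second term, take normal data, a fixed $\psi>0$ and $1\le p\le N/4$. Let the columns of $X$ be the indicators of $p$ disjoint pairs of observations. In each pair the $D_i$ are $1$ and $3$, and all other $D_i$ equal $2$. Let $\ph^{\rm O}$ and $\ph^{\rm G}$ be the estimators of Proposition \ref{prp:fh} with $j=2$.

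\begin{prp}\label{prp:low}
For large $N$, uniformly in $1\le p\le N/4$,
\[
E\ph^{\rm G}-E\ph^{\rm O}\asymp p/N^2,\qquad \Var(\ph^{\rm O})-\Var(\ph^{\rm G})\asymp p/N^2 .
\]
\end{prp}

In this example OLS and GLS give the same bias and variance up to $o(N^{-1})$ if and only if $p=o(N)$.

\appendix
\section{Proofs}

\subsection{Preliminary lemmas}

Put $\rho=\delta(\nu)/\nu$. Since $E|\xi_i|^2\ge1$, we have $\nu\delta(\nu)\ge\frac14E\{|\xi_i|^21(|\xi_i|^2\ge\frac12)\}\ge\frac18$. Hence
\[
\nu^{-2}/8\le\rho\le\La/\nu .
\]
Also $\dim\xi_i=E|\xi_i|^2\le\La^{1/2}$. The matrices $\Gamma^\top C\Gamma$ and $\Si^{1/2}C\Si^{1/2}$ have the same nonzero eigenvalues.

We use two standard inequalities. For martingale differences $Y_i$ and fixed $r\ge2$, the square function inequality (Burkholder, 1973) and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Big\|\sum_iY_i\Big\|_{L^r}^2\lesssim\sum_i\|Y_i\|_{L^r}^2 .
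\end{equation}
For $f$ with $k$ continuous derivatives near $\Psi$, the Sobolev inequality (Adams and Fournier, 2003, Theorem 4.12) gives
\begin{equation}\label{eq:sob}
\sup_\Psi|f|\lesssim\sum_{|\alpha|\le k}\int_\Psi|\partial^\alpha f(\theta)|\,d\theta .
\end{equation}

\begin{lem}\label{lem:1}
{\rm (a)} Let $M=\Gamma^\top C\Gamma$ and $M'=\Gamma^\top D\Gamma$ for symmetric $C,D$. Then $|\langle C,D\rangle|\lesssim\|M\|_F\|M'\|_F$ and $|\langle C,D\rangle|\lesssim\|M\|_*\|M'\|$.

{\rm (b)} Every form $q=q(C)$ with $\|C\|_\nu\lesssim1$ has a decomposition $q=q'+q''$ such that $E(q')^4\lesssim\rho$ and $E(q'')^2\lesssim\rho$. For any three such forms, $|E(q_1'q_2'q_3')|\lesssim\rho$.
\end{lem}

\begin{proof}
Partition $M$ into blocks $M_{ij}$ according to the $\xi_i$. Let $M^\circ$ be $M$ with its diagonal blocks set to zero, and put $o=\xi^\top M^\circ\xi$. Note that $\|M^\circ\|\le2\|M\|$ and $\|M^\circ\|_F\le\|M\|_F$.

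(a) Diagonal and off-diagonal parts are uncorrelated, so
\begin{equation}\label{eq:cov}
\langle C,D\rangle=2\tr(MM')+\sum_i\big\{\Cov(\xi_i^\top M_{ii}\xi_i,\xi_i^\top M'_{ii}\xi_i)-2\tr(M_{ii}M'_{ii})\big\}.
\end{equation}
The $i$th summand is $O(\|M_{ii}\|\|M'_{ii}\|)$. The first bound follows from the Cauchy--Schwarz inequality. The second follows from $\sum_i\|M_{ii}\|\le\|M\|_*$, which is clear for rank one and extends by the spectral decomposition.

(b) Let $d_i$ be $\xi_i^\top M_{ii}\xi_i1(|\xi_i|^2\le\nu)$ minus its mean. Put $d=\sum_id_i$, $q'=d+o$ and $q''=q-q'$. The numbers $a_i=\|M_{ii}\|$ satisfy $a_i\lesssim\nu^{-1}$ and $\sum_ia_i^2\lesssim\nu^{-1}$. Therefore
\begin{align*}
E(q'')^2&\le\sum_ia_i^2E\{|\xi_i|^41(|\xi_i|^2>\nu)\}\lesssim\rho,\\
\sum_iE|d_i|^3&\le8\sum_ia_i^3E\{|\xi_i|^61(|\xi_i|^2\le\nu)\}\lesssim\rho .
\end{align*}
Since $|d_i|\lesssim1$ and $\sum_iEd_i^2\lesssim\nu^{-1}$, we get $Ed^4\le3(\sum_iEd_i^2)^2+\sum_iEd_i^4\lesssim\rho$.

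Next write $o=2\sum_j\xi_j^\top\sum_{i<j}M_{ji}\xi_i$. Apply \eqref{eq:burk} to the outer sum, and then to each coordinate of the inner sum, which is independent of $\xi_j$. This gives
\begin{equation}\label{eq:off}
\|o\|_{L^r}\lesssim\|M\|_F\quad\text{whenever }\max_iE|\xi_i|^r\lesssim1 .
\end{equation}
With $r=4$ we obtain $E(q')^4\lesssim\rho$.

For three forms, use superscripts $1,2,3$ as labels. Let $s_i$ be the Frobenius norm of the $i$th block row of $M$, and let $g$ be the vector with blocks $g_i=E(d_i\xi_i)$. In the expansion of $E(q_1'q_2'q_3')$, a term vanishes unless each block index in it occurs at least twice. Four kinds of product remain.
\begin{itemize}
\item Three diagonal factors give $\sum_iE(d_i^1d_i^2d_i^3)$.
\item Two diagonal factors give $E(d^1d^2o^3)=2(g^1)^\top M^{3\circ}g^2$ and its permutations.
\item In $E(d^1o^2o^3)$, both off-diagonal factors use the same pair $\{i,j\}$, and the diagonal factor uses a member of that pair. As $E(|d_i||\xi_i|^2)\lesssim a_i\le s_i$, the total is $O(\sum_is_i^1s_i^2s_i^3)$.
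\item In $E(o^1o^2o^3)$, the three pairs coincide or form a triangle. The first case contributes $O(\sum_is_i^1s_i^2s_i^3)$, and the second contributes $8\tr(M^{1\circ}M^{2\circ}M^{3\circ})$.
\end{itemize}
We have $s_i\lesssim\|M\|$, and the vector $(s_i)$ has length $\|M\|_F$. So the last two kinds are $O(\|M^1\|_F\|M^2\|_F\|M^3\|)=O(\nu^{-2})$. Bessel's inequality gives $|g|^2\le\sum_i\Var(d_i)\lesssim\nu^{-1}$, so the second kind is also $O(\nu^{-2})$. The first kind is $O(\rho)$ by H\"older's inequality.
\end{proof}

Now take a bounded number of symmetric matrix functions $U_j(\theta)$, with $k+4$ continuous derivatives, such that $\|\partial^\alpha U_j(\theta)\|_\nu\lesssim1$ on $\Psi$ for $|\alpha|\le k+4$. Define
\begin{equation}\label{eq:RJ}
R=\sum_j\sum_{|\alpha|\le4}\sup_{\theta\in\Psi}|q\{\partial^\alpha U_j(\theta)\}|,\qquad J=\big(q\{\partial^\alpha U_j(\psi)\}\big)_{j,\,|\alpha|\le3}.
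\end{equation}
Then $|J|\le R$ and $EJ=0$, and $E|J|^2\lesssim\nu^{-1}$ by Lemma \ref{lem:1}(a).

\begin{lem}\label{lem:2}
Let $r_0\in(0,1]$ be a constant. Then $\Pr(R>r_0)\lesssim\rho$. Let $\cP_j$ be homogeneous polynomials of degree $j$ with nonrandom $O(1)$ coefficients. Suppose that a random variable $Y$ satisfies
\[
Y=\cP_1(J)+\cP_2(J)+\cP_3(J)+O(R^4)\ \text{ if }R\le r_0,\qquad Y=O(R^2)\ \text{ if }R>r_0 .
\]
Then $EY=E\cP_2(J)+O(\rho)$.
\end{lem}

\begin{proof}
Let $\phi(x)=x^4$ for $|x|\le1$ and $\phi(x)=2x^2-1$ otherwise. This function is even and convex. It satisfies $\phi(x)\le\min(x^4,2x^2)$, and $\phi(\lambda x)\le\lambda^4\phi(x)$ for $\lambda\ge1$. For each form in Lemma \ref{lem:1}(b), it follows that
\[
E\phi(q)\le8E\phi(q')+8E\phi(q'')\lesssim\rho .
\]
By \eqref{eq:sob}, $R$ is at most a constant times the average of $|q\{\partial^\alpha U_j(\theta)\}|$ over $j$, $|\alpha|\le k+4$ and $\theta\in\Psi$. Jensen's inequality gives $E\phi(R)\lesssim\rho$. On $\{R>r_0\}$ we have $1+R^2\lesssim\phi(R)$, which proves the first claim.

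Decompose $J=J'+J''$ coordinatewise by Lemma \ref{lem:1}(b). We claim that, on both events,
\begin{equation}\label{eq:point}
|Y-\cP_1(J)-\cP_2(J)-\cP_3(J')|\lesssim\phi(R)+|J'|^4+|J''|^2 .
\end{equation}
If $R\le r_0$, then $R^4=\phi(R)$, and
\[
|\cP_3(J)-\cP_3(J')|\lesssim|J''|(|J|^2+|J'|^2)\lesssim|J''|^2+R^4+|J'|^4 .
\]
If $R>r_0$, the left side of \eqref{eq:point} is $O(R^2+1+|J'|^4)$. This proves \eqref{eq:point}. Its right side has expectation $O(\rho)$. Finally, $E\cP_1(J)=0$, and $E\cP_3(J')=O(\rho)$ by Lemma \ref{lem:1}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Form $R$ and $J$ from any family as in \eqref{eq:RJ} that contains $C_0,\bar C_1,\dots,\bar C_k$. Put $z=\bar\ell-E\bar\ell$. Since $C_a(\theta)X=0$, we have $z_a(\theta)=q\{\bar C_a(\theta)\}$, and so $R_0\le R$. Also,
\begin{equation}\label{eq:mean}
E\ell_a(\psi+h)=-\tr[C_a(\psi+h)\{\Si(\psi+h)-\Si\}]
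\end{equation}
has second-order Taylor polynomial $-(Ah)_a-h^\top H_ah$. In particular, $\mu(0)=0$ and $\mu'(0)=-I$.

\medskip\noindent{\it Step 1: localization.}
The roots in $\Psi$ correspond to the fixed points of
\[
\Phi(t)=t+\mu(t)+z(\psi+St).
\]
By (C2), $|\Phi(t)|\le O(|t|^2)+R$ for $|t|\le1/\La$. Choose a sufficiently small constant $r_0<\La^{-2}$. If $R\le r_0$, then $\Phi$ maps the ball $|t|\le2R$ into itself, so a root exists by Brouwer's theorem. (This device goes back to Aitchison and Silvey, 1958.)

Case (ii) of (C3) therefore implies $R>r_0$. So does case (iii), because there $1/\La\le|\ph-\psi|\le|\tth|\le\La R$. In case (i), $|\tth|\le\La|\mu(\tth)|=\La|z(\ph)|\le\La R$. We conclude that $|\tth|\lesssim R$ always, and that on $\{R\le r_0\}$ the estimator is a root in $\Psi$ with $|\tth|\le\La R$. Lemma \ref{lem:2} gives the probability statement.

\medskip\noindent{\it Step 2: expansion on $\{R\le r_0\}$.}
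In $\Phi$, replace $\mu$ and $z(\psi+S\,\cdot)$ by their Taylor polynomials at zero of degrees four and three. The result $\Phi_0(t,J)$ is a polynomial in $(t,J)$, equal to $z(\psi)$ plus terms of total degree at least two. On $|t|\le2\La R$, it differs from $\Phi$ by $O(R^5)$ and has Lipschitz constant $O(R)$ in $t$.

Set $t_0=0$ and $t_{j+1}=\Phi_0(t_j,J)$. For small $r_0$, induction shows that $|\tth-t_j|\le\La R$ and
\[
|\tth-t_{j+1}|\lesssim R|\tth-t_j|+R^5 .
\]
Hence $|\tth-t_4|\lesssim R^5$. The vector $t_4$ is a polynomial in $J$ without constant term. Writing $T_j$ for its homogeneous part of degree $j$, we get
\begin{equation}\label{eq:exp}
\tth=T_1+T_2+T_3+T_4+O(R^5).
\end{equation}
The coefficients of the $T_j$ are fixed polynomials in $S$ and the derivatives of $\mu$ at zero of orders two to four. They are therefore $O(1)$.

The first two terms are $T_1=z(\psi)$ and $T_2=z'(\psi)ST_1+\frac12\mu''(0)[T_1,T_1]$. With $h=A^{-1}\ell(\psi)$, this reads
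\begin{equation}\label{eq:T2}
ST_1=h,\qquad AST_2=\col_a\Big\{\sum_bq(C_{a(b)})h_b-h^\top H_ah\Big\}.
\end{equation}
Thus $E(T_1T_1^\top)=S^{-1}VS^{-\top}$ and $ET_2=S^{-1}\bb$. Both are $O(E|J|^2)=O(\nu^{-1})$.

\medskip\noindent{\it Step 3: expectations.}
By Steps 1 and 2, Lemma \ref{lem:2} applies to $Y=\tth_a$ and to $Y=\tth_a\tth_b$. It gives
\[
E\tth=S^{-1}\bb+O(\rho),\qquad E(\tth\,\tth^{\,\top})=S^{-1}VS^{-\top}+O(\rho).
\]
Since $|E\tth|^2\lesssim\nu^{-2}\lesssim\rho$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:N}}

(a) Letting $\theta\to\psi$ in (B) gives $\|A^{-1}\|\le\La/N$, and clearly $\|A\|\lesssim N$. So the matrices $\partial^\alpha\bar C_a$ have operator norm $O(N^{-1})$ and Frobenius norm $O(N^{-1/2})$. By \eqref{eq:mean}, the derivatives of $\mu$ up to order five are $O(1)$. Moreover, $|\mu(t)|\ge|E\ell(\psi+t)|/\|A\|\gtrsim|t|$. Hence (C1) and (C2) hold after enlarging $\La$, and Theorem \ref{thm:main} applies.

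(b) Each term of $\partial^\alpha(C_a-W_a)$ has bounded operator norm and contains a factor $X$ or $X^\top$. It thus has rank at most $p$, and
\begin{equation}\label{eq:rank}
\|\partial^\alpha(C_a-W_a)\|_*\lesssim p,\qquad \|\partial^\alpha(C_a-W_a)\|_F\lesssim p^{1/2}.
\end{equation}
By Lemma \ref{lem:1}(a), the matrices $A,B,K_a,H_a$ are $O(N)$ and change by $O(p)$ when $C_a$ is replaced by $W_a$. Both $A^{-1}$ and $(A^W)^{-1}$ are $O(N^{-1})$, so they differ by $O(p/N^2)$. Substitution in \eqref{eq:bV} shows that $\bb-\bb^W$ and $V-V^W$ are $O(p/N^2)$.

(c) Under ten moments, \eqref{eq:burk} for the diagonal part and \eqref{eq:off} give $\|q(C)\|_{L^5}\lesssim\|\Gamma^\top C\Gamma\|_F$. By \eqref{eq:sob} and Minkowski's inequality, $ER^5\lesssim N^{-5/2}$.

Let $Y$ be $\tth_a$ or $\tth_a\tth_b$. By \eqref{eq:exp}, $Y=\sum_{j=1}^4\cP_j(J)+O(R^5)$ on $\{R\le r_0\}$. The same holds on $\{R>r_0\}$ because $|\tth|\lesssim R$. Thus
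\begin{equation}\label{eq:four}
EY=E\cP_2(J)+E\cP_3(J)+E\cP_4(J)+O(N^{-5/2}).
\end{equation}
Only the coordinates of $J$ that come from the $\bar C_a$ occur here, and we keep only these. Mark the quantities for $\tilde L$ with a tilde. By \eqref{eq:mean} and \eqref{eq:rank}, the coefficients of $\cP_j$ and $\tilde\cP_j$ differ by $O(p/N)$. The matrices that define $J-\tilde J$ have Frobenius norm $O(pN^{-3/2}+p^{1/2}N^{-1})=O(p^{1/2}N^{-1})$. By H\"older's inequality, the fourth moments of $J$ and $\tilde J$ are $O(N^{-2})$ and differ by $O(p^{1/2}N^{-5/2})$.

For third moments, repeat the enumeration in Lemma \ref{lem:1}(b) without truncation. Now $g=0$ and $E|d_i|^3\lesssim a_i^3$, so
\[
|E(q_1q_2q_3)|\lesssim\|M^1\|_F\|M^2\|_F\|M^3\| .
\]
Hence the third moments of $J$ and $\tilde J$ are $O(N^{-2})$. Replacing one factor at a time, with $M^1$ the difference matrix, shows that they differ by $O(p^{1/2}N^{-5/2})$.

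As $pN^{-3}\le p^{1/2}N^{-5/2}$, the terms $E\cP_3+E\cP_4$ in \eqref{eq:four} for the two choices differ by $O(p^{1/2}N^{-5/2})$. The term $E\cP_2$ is $\bb_a$ or $V_{ab}$. This proves the claim for the means and the second moments about $\psi$. The biases are $O(N^{-1})$ and differ by $O(p/N^2)$, so centering adds only $O(pN^{-3})$. \qed

\subsection{Proof of Theorem \ref{thm:reml}}

Choose an $N\times(N-p)$ matrix $U$ with $U^\top X=0$ and $U^\top\Si U=I$. Put $G_a=U^\top\Si_{(a)}U$, $G[h]=\sum_ah_aG_a$ and
\[
\Omega(\theta)=U^\top\Si(\theta)U=I+G[\theta-\psi].
\]
Below, $\Omega$ stands for $\Omega(\theta)$. The standard identity $P(\theta)=U\Omega^{-1}U^\top$ gives
\[
C_a(\theta)=U\Omega^{-1}G_a\Omega^{-1}U^\top,\qquad h^\top Ah=\|G[h]\|_F^2 .
\]
By \eqref{eq:comp}, $\La^{-1}I\le\Omega\le\La I$ on $\Psi$. Taking $|\theta-\psi|=1/\La$ shows that $\|G[h]\|\le\La^2|h|$ for all $h$. So the derivatives of $\Omega^{-1}$ up to order $k+4$ have operator norm $O(1)$ on $\Psi$.

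\medskip\noindent{\it Step 1: the conditions of Theorem \ref{thm:main}.}
Take $S=\nu^{1/2}A^{-1/2}$ and $C_0=0$. Then $\|S\|=1$ and $(AS)^{-1}=S/\nu$. The matrices $\bar G_a=\sum_bS_{ab}G_b$ satisfy
\begin{equation}\label{eq:Gbar}
\tr(\bar G_a\bar G_b)=\nu\,1(a=b),\qquad\|\bar G_a\|\le\La^2 .
\end{equation}
We have $\bar C_a(\theta)=\nu^{-1}U\Omega^{-1}\bar G_a\Omega^{-1}U^\top$, and $\Si^{1/2}U$ has orthonormal columns. Hence \eqref{eq:Gbar} gives (C1) with a larger constant. At $\theta=\psi+St$,
\[
\mu_a(t)=-\nu^{-1}\sum_b\tr(\Omega^{-1}\bar G_a\Omega^{-1}\bar G_b)\,t_b .
\]
By \eqref{eq:Gbar} and the Cauchy--Schwarz inequality, its derivatives up to order five are $O(1)$ for $|t|\le1/\La$. Moreover,
\[
-t^\top\mu(t)=\nu^{-1}\|\Omega^{-1/2}G[St]\Omega^{-1/2}\|_F^2\ge\La^{-2}|t|^2 ,
\]
so (C2) holds.

Maximize the left side of the inequality in \eqref{eq:kkt} over $|\theta-\psi|\le1/\La$. This yields
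\[
\frac{|\ell(\ph)|}{\La\nu}\le\frac{(\ph-\psi)^\top\ell(\ph)}{\nu}=\tth^{\,\top}\bar\ell(\ph)\le-\La^{-2}|\tth|^2+|\tth|R_0 ,
\]
and consequently
\begin{equation}\label{eq:bdry}
|\tth|\le\La^2R_0,\qquad\nu^{-1}|\ell(\ph)|\lesssim R_0^2 .
\end{equation}
An interior point satisfying \eqref{eq:kkt} is a root, so (C3) holds. Theorem \ref{thm:main} now gives the statements about $V$ and $\Cov(\ph)$.

\medskip\noindent{\it Step 2: the bias.}
Let $M_{ab}(\theta)$ be the symmetric part of $-(\Omega^{-1}\bar G_bG_a\Omega^{-1}+G_a\Omega^{-1}\bar G_b)$, and define
\[
D_{ab}(\theta)=\nu^{-1}UM_{ab}(\theta)U^\top,\qquad e_{abc}(\theta)=\nu^{-1}\tr\{M_{ab}(\theta)\bar G_c\}.
\]
By \eqref{eq:Gbar}, $\|\partial^\alpha D_{ab}\|_\nu\lesssim1$ and $|\partial^\alpha e_{abc}|\lesssim1$ on $\Psi$ for $|\alpha|\le k+4$. Include the $D_{ab}$ in the family that defines $R$ and $J$. At $\theta=\psi+St$ we have $\Omega^{-1}-I=-\sum_bt_b\Omega^{-1}\bar G_b$, and therefore
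\begin{equation}\label{eq:Cdiff}
C_a(\theta)-C_a(\psi)=\nu\sum_bt_bD_{ab}(\theta).
\end{equation}
Put $Y_a=\nu^{-1}\{A(\ph-\psi)-\ell(\psi)\}_a$. Inserting \eqref{eq:Cdiff} into $\ell_a(\theta)=q\{C_a(\theta)\}-\tr[C_a(\theta)\{\Si(\theta)-\Si\}]$ gives the exact identity
\[
Y_a=\sum_b\tth_b\,q\{D_{ab}(\ph)\}-\sum_{b,c}\tth_b\tth_c\,e_{abc}(\ph)-\nu^{-1}\ell_a(\ph).
\]
By \eqref{eq:bdry}, $Y_a=O(R^2)$ on every sample. On $\{R\le r_0\}$ the last term vanishes. There, Taylor's formula and \eqref{eq:exp} give $Y_a=\cP_2(J)+\cP_3(J)+O(R^4)$, where the coefficients are $O(1)$ and
\[
\cP_2(J)=\sum_b(T_1)_b\,q\{D_{ab}(\psi)\}-\sum_{b,c}(T_1)_b(T_1)_c\,e_{abc}(\psi).
\]
Differentiating \eqref{eq:Cdiff} at $t=0$ gives $\nu\sum_bt_bD_{ab}(\psi)=\sum_b(St)_bC_{a(b)}$ for all $t$. Comparison with \eqref{eq:T2} shows that $\nu\cP_2(J)=(AST_2)_a$. Hence $(A\bb)_a=\nu E\cP_2(J)=O(1)$. Since $E\ell(\psi)=0$, Lemma \ref{lem:2} yields
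\[
A(E\ph-\psi)=A\bb+O(\nu\rho)=A\bb+O\{\delta(\nu)\}.
\]

Finally, suppose that the $\xi_i$ are scalar with $E\xi_i^4=3$. For $C=UMU^\top$ we then have $\langle C,C_c\rangle=2\tr(MG_c)=2\tr(C\Si_{(c)})$. Thus $B=2A$ and $K_a=2H_a$, which gives $V=2A^{-1}$ and $\bb=0$. \qed

\subsection{Proofs of Propositions \ref{prp:price}--\ref{prp:ner}}

\begin{proof}[Proof of Proposition \ref{prp:price}]
The matrix $\Xi$ is a Gram matrix. Since $\Delta_aX=0$, we have $\Delta_a\Si P=\Delta_a$, and so
\[
\tr(\Delta_a\Si C_b^{\rm G}\Si)=\tr(\Delta_a\Si_{(b)})=:\Pi_{ab}.
\]
It follows that $A^L=A+\Pi$ and $B^L=2(A+\Pi+\Pi^\top+\Xi)$, while $V^{\rm G}=2A^{-1}$. Hence
\[
V^L-V^{\rm G}=2(A+\Pi)^{-1}(\Xi-\Pi A^{-1}\Pi^\top)(A+\Pi)^{-\top}.
\]
By \eqref{eq:rank}, $\Pi$ and $\Xi$ are $O(p)$. The right side is therefore $2A^{-1}\Xi A^{-1}+O(p^2N^{-3})$. Now apply Theorem \ref{thm:N}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:fh}]
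For every $\theta\ge0$, the condition number of $\Si(\theta)$ is at most $\La^2$, so $\|Q(\theta)\|\le\La$ for both choices of $L$. As $Q(\theta)$ is idempotent of rank $N-p$, we also have $\|Q(\theta)\|_F^2\ge N-p$. Therefore
\[
\tr C_1(\theta)\ge(N-p)\lambda_{\min}\{W(\theta)\},\qquad\|C_1(\theta)\|\le\La^2\lambda_{\max}\{W(\theta)\}.
\]
A nonnegative root satisfies $\theta\tr C_1(\theta)\le u^\top C_1(\theta)u$. Hence $\theta\le c_1|u|^2/N$ with $c_1=\La^7$.

Take $C_0=I/N$, so that $|u|^2/N\le|q(C_0)|+2\La$, and take $\Psi=[0,4\La c_1]$. A root beyond $\Psi$ satisfies $\theta\le c_1|q(C_0)|+\theta/2$, and thus $|\theta-\psi|\le\theta\le2c_1|q(C_0)|$. This is case (iii) of (C3). The value zero, used when there is no root, falls under case (ii).

On $\Psi$ we have $|E\ell(\theta)|=|\theta-\psi|\tr C_1(\theta)\gtrsim N|\theta-\psi|$. The derivative bounds in (B) are immediate for $\Si$, $W$ and $XL^{\rm O}$. For $XL^{\rm G}(\theta)=I-\Si(\theta)P(\theta)$, they follow from $\|P(\theta)\|\le\La$ and $P'(\theta)=-P(\theta)^2$.
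\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:ner}]
Use the notation of the proof of Theorem \ref{thm:reml}. The Rayleigh quotients of $G[h]$ are
\[
\frac{h_1|Z^\top x|^2+h_2|x|^2}{\psi_1|Z^\top x|^2+\psi_2|x|^2},\qquad X^\top x=0 .
\]
If also $Z^\top x=0$, the quotient is $h_2/\psi_2$. Such $x$ form a subspace of dimension at least $N-m-p\ge N/4$. By the Courant--Fischer theorem, $h^\top Ah\gtrsim Nh_2^2$.

Next suppose that $|h_2|\le|h_1|/2$. For $x$ in the range of $Z$ we have $|Z^\top x|\ge|x|$. So, on a subspace of dimension at least $m-p$, the quotient has the sign of $h_1$ and modulus at least $|h_1|/\{2(\psi_1+\psi_2)\}$. Then $h^\top Ah\gtrsim mh_1^2$.

Together these bounds give $\nu\gtrsim m$ and $\lambda_{\max}(A)\gtrsim N$. Hence $\det A\gtrsim mN$ and $\delta(\nu)\lesssim\delta(m)$. Since $G_1$ has rank at most $m$, both $A_{11}$ and $A_{12}$ are $O(m)$, while $A_{22}=O(N)$. The $a$th row of $A^{-1}$ is therefore $O(1/N_a)$, and Theorem \ref{thm:reml} gives the result.
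\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

Constants in this proof may depend on $F$ and $F'$. Put $x_1=N^{-1}\sum_{i\le n}y_i^2$ and $x_2=N^{-1}\sum_{i>n}y_i^2$, so that $x=(x_1,x_2)$ has mean $x^0=(5/2,3)$. The estimating equation is $x_1/(\theta+1)+x_2/(\theta+2)=1$. Thus $\ph=\max\{h(x),0\}\le x_1+x_2$, where
\[
h(x)=\tfrac12\{s+(s^2+4x_1)^{1/2}\}-1,\qquad s=x_1+x_2-1,\qquad h(x^0)=4 .
\]
On $\mathcal D=\{x_1\ge2,\ x_2\ge0\}$ we have $\ph=h(x)$. The variable $x_1\sim5\chi^2_n/(2n)$ is independent of $x_2$. So the event $\{x_1<2\}$ contributes an exponentially small amount to the first two moments of $\ph$.

Let $f$ be $h-4$ or $(h-4)^2$. On $\mathcal D$, $s^2+4x_1\asymp|x|^2$, so the derivatives of $h$ of order $j$ are $O(|x|^{1-j})$. The derivatives of $f$ of orders two to four are therefore bounded there. Define
\[
r(x,a)=f(x_1,x_2+a)-f(x)-a\,\partial_2f(x)-\tfrac12a^2\partial_2^2f(x),\qquad\chi(a)=\min(a^2,|a|^3).
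\]
When all the points involved lie in $\mathcal D$, Taylor's formula for $f$ and for its gradient gives
\begin{equation}\label{eq:r}
|r(x,a)|\lesssim\chi(a),\qquad|r(x,a)-r(x^0,a)|\lesssim|x-x^0|\chi(a).
\end{equation}
We also have, for some $\gamma\ne0$,
\begin{equation}\label{eq:sign}
r(x^0,a)=\gamma a^3+O(a^4)\quad(a\to0),\qquad r(x^0,a)/\gamma\gtrsim\chi(a)\quad(a\ge0).
\end{equation}
Indeed, $\partial_2h>0$, $\partial_2^2h=2x_1(s^2+4x_1)^{-3/2}>0$ and $\partial_2^3h<0$ on $\mathcal D$. For $f=h-4$, \eqref{eq:sign} follows from the last inequality and the integral form of the remainder. For $f=(h-4)^2$, $r(x^0,a)$ is the product of the two factors $h(5/2,3+a)-4\pm a\,\partial_2h(x^0)$. For $a>0$ these are positive and of exact orders $a$ and $\min(a,a^2)$, and $\gamma=\partial_2h(x^0)\,\partial_2^2h(x^0)$.

Let $\eta$ and $\eta'$ have the law of $y_N^2-6$ under $F$ and $F'$. Both are at least $-6$, and they have mean zero and equal variances. Since $v_N$ is symmetric,
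\[
E\eta^3-E\eta'^3=8(E_F\zeta^6-E_{F'}\zeta^6)\neq0 .
\]
Put $\omega=nE\chi(\eta/N)$, so that $\omega\gtrsim N^{-2}$. We have $|\eta|\lesssim1+v_N^2+\zeta^2$ and $\zeta^2\lesssim1+v_N^2+|\eta|$. The function $\chi$ increases with $|a|$ and satisfies $\chi(2a)\le8\chi(a)$, and $nE\chi\{(1+v_N^2)/N\}=O(N^{-2})$. Hence $\omega\asymp nE\chi(\zeta^2/N)\asymp\delta_F(N)/N$. Also $nE\chi(\eta'/N)=O(N^{-2})$.

Following Lindeberg's method, replace the $n$ summands of $x_2$ one at a time. At each step, expand $f$ about the point at which the current centered summand is zero. That point is independent of the summand, lies in $\mathcal D$ when $x_1\ge2$, and has mean distance $O(N^{-1/2})$ from $x^0$. The terms of orders zero, one and two cancel in expectation. By \eqref{eq:r}, for $j=1,2$ and $f=(h-4)^j$,
\begin{equation}\label{eq:swap}
E_F(\ph-4)^j-E_{F'}(\ph-4)^j=nE\{r(x^0,\eta/N)-r(x^0,\eta'/N)\}+O(N^{-1/2}\omega).
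\end{equation}

If $E\eta^3<\infty$, then $\omega\asymp N^{-2}$. By dominated convergence, the right side of \eqref{eq:swap} is $\gamma(E\eta^3-E\eta'^3)/(2N^2)+o(N^{-2})$.

If $E\eta^3=\infty$, then $N^2\omega\to\infty$ by monotone convergence. The variable $\eta'$ and the negative values of $\eta$ contribute $O(N^{-2})$. By \eqref{eq:r} and \eqref{eq:sign}, the positive values of $\eta$ contribute a term of exact order $\omega$.

In both cases \eqref{eq:swap} has modulus $\asymp\omega$. Both biases tend to zero by Proposition \ref{prp:fh}, so their squares differ by $o(\omega)$. The statement for variances follows. \qed

\subsection{Proof of Proposition \ref{prp:low}}

Put $s=\theta+2$ and $n_0=N-2p$. Let $x_j$ be the difference of the two observations in pair $j$, divided by $\sqrt2$. The $x_j$ and the $n_0$ unpaired observations are independent $\mathcal N(0,\psi+2)$ variables. Computing the residuals in each pair gives
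\[
s^2\ell(\theta)=\sum_{i\ \rm unpaired}(y_i^2-s)+w(\theta)\sum_{j=1}^p(x_j^2-s).
\]
Here $w=1$ for GLS, and $w=\frac12\{(1-1/s)^{-2}+(1+1/s)^{-2}\}$ for OLS. In the second case $w>1$ and $w'<0$.

When $k=1$, we have $V=B/A^2$ and $\bb=K_1/A^2-H_1B/A^3$. Both are unchanged if $\ell$ is multiplied by a smooth positive function of $\theta$. For the equation $s^2\ell=0$, evaluated at $\psi$,
\[
A=n_0+wp,\qquad B=2s^2(n_0+w^2p),\qquad K_1=2s^2ww'p,\qquad H_1=w'p .
\]
Hence $\bb^{\rm G}=0$ and, with $w$ the OLS weight,
\[
\bb^{\rm O}=\frac{2s^2w'(w-1)n_0p}{(n_0+wp)^3},\qquad V^{\rm O}-V^{\rm G}=\frac{2s^2(w-1)^2n_0p}{(n_0+p)(n_0+wp)^2}.
\]
As $n_0\ge N/2$, both $-\bb^{\rm O}$ and $V^{\rm O}-V^{\rm G}$ are positive and of exact order $p/N^2$. By Proposition \ref{prp:fh}, Theorem \ref{thm:N}(c) applies, and its error $O(p^{1/2}N^{-5/2})$ is $o(p/N^2)$ uniformly in $p\ge1$. \qed

\section*{References}
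\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Adams, R.A. and Fournier, J.J.F. (2003). {\it Sobolev Spaces}, 2nd ed. Academic Press.
\item Aitchison, J. and Silvey, S.D. (1958). Maximum-likelihood estimation of parameters subject to restraints. {\it Ann. Math. Statist.}, 29, 813--828.
\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, 83, 28--36.
\item Burkholder, D.L. (1973). Distribution function inequalities for martingales. {\it Ann. Probab.}, 1, 19--42.
\item Chen, S., Lahiri, P. and Rao, J.N.K. (2025). Mean squared prediction error estimators of the empirical best linear unbiased predictor of a small area mean under a semi-parametric Fay-Herriot model. {\it Survey Methodology}. arXiv:2409.16409.
\item Cox, D.R. and Snell, E.J. (1968). A general definition of residuals. {\it J. Roy. Statist. Soc. B}, 30, 248--275.
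\item Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.}, 32, 818--840.
\item Datta, G.S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\it Statist. Sinica}, 10, 613--627.
\item Dicker, L.H. and Erdogdu, M.A. (2017). Flexible results for quadratic forms with applications to variance components estimation. {\it Ann. Statist.}, 45, 386--414.
\item Ekvall, K.O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.
\item Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, 74, 269--277.
\item Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.
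\item G\"otze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. {\it Z. Wahrsch. Verw. Gebiete}, 42, 67--87.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. {\it Ann. Statist.}, 24, 255--286.
\item Jiang, J., Wand, M.P. and Ghosh, S. (2024). Precise asymptotics for linear mixed models with crossed random effects. arXiv:2409.05066.
\item Kubokawa, T., Sugasawa, S., Tamae, H. and Chaudhuri, S. (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\item Lyu, Z., Sisson, S.A. and Welsh, A.H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. arXiv:2401.06446.
\item Osipov, L.V. (1966). Refinement of Lindeberg's theorem. {\it Theory Probab. Appl.}, 11, 299--302.
\item Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, 85, 163--171.
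\end{list}

\end{document}
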